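# Complexity of local search for the Euclidean *p*-median problem on *n* points of the *n* × *n* grid

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Swap local search for the *p*-median problem on *n* distinct unweighted points of the *n* × *n* integer grid. Distances are Euclidean, either exact or rounded to *n* binary places. Although all input numbers are small, the standard local descent algorithm takes $2^{n^{\Omega(1)}}$ steps in the worst case under every pivoting rule. Moreover, finding a local minimum by any method is PLS-hard under polynomial time reductions with advice. Hence no polynomial algorithm exists unless every problem in PLS has polynomial size circuits. If points may be repeated, there is also a reduction without advice that runs in quasi-polynomial time. The main tool is a theorem that approximates any real number of moderate size, with exponential accuracy, by a short signed sum of square roots of small integers.

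*Keywords:* Local search; PLS-completeness; Euclidean *p*-median problem; Pseudo-polynomial algorithms; Sums of square roots

## 1. Introduction

An instance of the Euclidean *p*-median problem consists of a finite set $X$ of points in the plane and a number $p$. Each point is both a customer and a possible facility. We wish to open a set $S\subset X$ of $p$ facilities for which
$$F(S)=\sum_{x\in X}\min_{i\in S}|x-i|$$
is small. The basic heuristic exchanges an open facility for a closed one as long as $F$ decreases.

Alekseeva et al. (2008) proved that, for arbitrary cost matrices, this descent can take exponentially many steps and that finding its local minima is complete for the class PLS of Johnson et al. (1988). They asked what happens for Euclidean matrices. Brauer (2017a,b) later proved PLS-completeness of single swaps for metric facility location and discrete *K*-means. Manthey et al. (2024) did the same for flips in *k*-means and Euclidean Max-Cut. The dimension is unbounded in these results. In the plane, exponentially long runs are known for 2-Opt (Englert et al., 2014) and for Lloyd's method (Vattani, 2011).

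All these constructions use weights or coordinates with many digits. For integer costs this cannot be avoided, since every step gains at least one unit and the descent is pseudo-polynomial. For example, on $n$ points of the $n\times n$ grid it stops after $O(n^2)$ steps for rectilinear distances and after $O(n^3)$ steps for squared Euclidean distances. The approximation schemes of Orlin et al. (2004) and Alekseeva et al. (2008) rest on the same observation. One may therefore expect local search to be easy whenever the input numbers are small.

We show that this is false for Euclidean distances, whether exact or rounded to $n$ binary places. On $n$ distinct unweighted points of the $n\times n$ grid, the descent can need $2^{n^{\Omega(1)}}$ steps under every pivoting rule. Finding any local minimum is PLS-hard, by a polynomial reduction that uses an advice string depending only on the input length. The advice can be removed at the price of quasi-polynomial time and repeated points. We know of no earlier result of this kind for geometric local search with polynomially bounded integer coordinates.

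The large weights of a hard instance are stored in the low order digits of sums of square roots. Qian and Wang (2006) obtained very small sums of this type from finite differences, whose coefficients grow exponentially with the order. Steinerberger (2024) approximated arbitrary numbers modulo one with a fixed number of roots. We need arbitrary targets, exponential accuracy and polynomial size at once, with roots that occur as distances in a prescribed part of the plane. Long numbers have been encoded by short ones in other settings: by sums of fractions (Wojtczak, 2018), and by continuous variables for Karush–Kuhn–Tucker points of quadratic programs (Deligkas et al., 2026).

Section 2 contains the definitions and the known facts that we use. Section 3 moves a PLS-complete problem onto a square board. Section 4 treats sums of square roots, and Section 5 uses them to realize the board by points in the plane. The main theorem and its corollaries are in Section 6. Section 7 lists open questions.

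## 2. Local search problems

The *grid p-median problem* is the following.

**Instance:** A set $X\subset\{1,\dots,n\}^2$ of $n$ points and an integer $p\le n$.
**Solution:** A subset $S\subset X$ with $|S|=p$.
**Measure:** $F(S)$, with Euclidean distances.
**Goal:** Min.

The Swap neighbors of $S$ are obtained by replacing one of its elements. In the problem *with repetitions*, $X$ is a list of $n$ points that need not be distinct. In the *rounded* problem each distance is rounded to $n$ binary places. The rounded problem belongs to PLS. For exact distances this is not known, because sums of square roots must be compared. Our proofs cover both cases.

A *reduction* between local search problems maps instances to instances and local optima of the image back to local optima of the original. A reduction *with advice* may also read a string of polynomial length that depends only on the length of its input.

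We reduce from Max-Cut, written as a coloring problem. Given a graph $(V,E)$ with integer weights $w_e$, the cost $Q(x)$ of a coloring $x\in\{0,1\}^V$ is the total weight of the monochromatic edges. A flip changes the color of one vertex. We use two known facts.

**(F1)** Finding a Flip-minimum is PLS-complete for graphs of maximum degree five (Elsässer and Tscheuschner, 2011).

**(F2)** There is an infinite family of graphs of maximum degree four, with weights of polynomial length and with initial colorings, for which every sequence of improving flips leading to a Flip-minimum has length $2^{\Omega(|V|)}$ (Monien and Tscheuschner, 2010; see also Michel and Scott, 2024).

We also need two classical inequalities (see Borwein and Erdélyi, 1995). If $q(t)=\sum_s q_st^s$ has degree at most $r$ and $|q|\le M$ on $[0,y]$, then
$$|q'|\le 2r^2M/y\ \text{ on }[0,y],\qquad |q_s|\,y^s\le 6^rM. \tag{1}$$
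The first is Markov's inequality. The second follows from Cauchy's estimate and Bernstein's bound $|q|\le(3+2\sqrt2)^rM$ on the disk $|t|\le y$.

## 3. Local search on a board

A *board* is a square array of cells. Two cells are adjacent if they share a side. A *configuration* $s$ gives each cell $c$ a state $s_c\in\{1,\dots,d\}$, and a move changes the state of one cell. The objective function has the form
$$\Phi(s)=\sum_{c,c'\text{ adjacent}}\Phi_{cc'}(s_c,s_{c'}).$$

**Theorem 1.** *There is an absolute constant $d$ with the following property. From a weighted graph of maximum degree five one can compute, in polynomial time, integer tables $\Phi_{cc'}$ on a board of side $|V|+1$. There are a polynomial time map $s\mapsto x(s)$ to colorings and a class of admissible configurations such that:*

1. *If $s$ is a local minimum of $\Phi$, then $x(s)$ is a Flip-minimum.*
2. *Every coloring equals $x(s)$ for some admissible $s$.*
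3. *If $s$ is admissible and a move leads to $s'$ with $\Phi(s')\le\Phi(s)$, then $s'$ is admissible, and $x(s')$ either equals $x(s)$ or results from it by a strictly improving flip.*

**Proof.** Each edge will be a path of cells that holds copies of the colors of its two endpoints. Its cost is charged where the two kinds of copies meet. This place can move along the path, and a vertex may flip once it has collected all these places. Conflicts are settled by a fixed priority, an idea familiar from the dining philosophers problem.

Let $V=\{1,\dots,|V|\}$. Call a vertex *active* if its flip decreases $Q$, and *neutral* if its flip leaves $Q$ unchanged. Neutrality depends only on the colors of the neighbors. The state of a cell consists of several registers.

*Colors.* The cell $(u+1,u)$ holds the color $x_u$. This defines $x(s)$.

*Routes.* For an edge $e=\{u,v\}$ with $u<v$, let $c_1,\dots,c_l$ be the path that runs along row $u$ from $(u,u)$ to $(u,v)$, and then along column $v$ to $(v,v)$. The cell $c_t$ holds a register $z_t\in\{u,v\}\times\{0,1\}$, consisting of an *owner* and a bit. Put $z_0=(u,x_u)$ and $z_{l+1}=(v,x_v)$. For $0\le t\le l$, the link $(z_t,z_{t+1})$ has penalty

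- $l+1-t$, if both owners are $u$ and the bits differ;
- $t+1$, if both owners are $v$ and the bits differ;
- $2l+2-t$, if the owners are $v,u$ in this order;
- $0$ otherwise.

A link with owners $u,v$ in this order is a *front*. It costs $w_e$ if its bits agree, and $0$ otherwise.

*Locks.* The cell $(u,u)$ holds a lock $\ell_u\in\{0,1,*\}$. The value $\ell_u=x_u$ is *legal*. The value $*$ is legal if every route register in $(u,u)$ is owned by the corresponding neighbor of $u$, and the bits of these registers, read as colors, do not make $u$ neutral. No other value is legal.

*Gates.* A gate is a Boolean register with a prescribed value. We introduce them in the following order. First, two chains of gates along each route copy the color of each endpoint to the other end. Next, a gate $a_u$ in $(u,u)$ computes from $x_u$ and the received copies whether $u$ is active. Last, for each edge $u<v$, a chain of gates $r_t$ in the cells $c_t$ copies $a_u$ along the route. Every gate reads only colors and earlier gates, located in its own cell and at most one adjacent cell.

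A register $z_t$ is *content* if $r_t=1$ and its owner is $v$, or if $r_t=0$ and its owner is $u$. A lock is content if the conditions $\ell_u=*$ and $a_u=1$ are both true or both false. Consider the following list of integers:

- (a) the total penalty of the links;
- (b) the number of illegal locks;
- (c) the total cost of the fronts;
- (d) for each gate in order, the indicator that its value is wrong;
- (e) the number of route registers and locks that are not content.

Let $\Phi$ be a weighted sum of these integers that orders the lists lexicographically. Weights of polynomial length suffice, and every term involves at most two adjacent cells. At most ten routes meet a cell, so each cell has a bounded number of states. By duplicating states we make this number the same constant $d$ for all cells.

Call $s$ admissible if (a) and (b) vanish. Then every route has exactly one front, every route register holds the color of its owner, and (c) equals $Q(x)$. Statement 2 is immediate.

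In statement 3, the order of the list shows that $s'$ is admissible and that $Q$ does not increase. If $x_u$ changes, then $\ell_u$, which lies in another cell, is legal for both colors. Thus $\ell_u=*$, the vertex $u$ is not neutral, and $Q$ strictly decreases.

Now let $s$ be a local minimum. Suppose that link $t$ has a positive penalty. In the first and third cases above, set $z_{t+1}:=z_t$. In the second case, set $z_t:=z_{t+1}$. The changed register has index in $\{1,\dots,l\}$, and the penalty of link $t$ disappears. The other affected link then has penalty at most $l-t$, $t$ and $2l+1-t$ in the three cases, respectively. Hence (a) decreases, a contradiction.

An illegal lock could be reset to $x_u$, and the first wrong gate could be corrected. So $s$ is admissible and all gates are right.

No lock equals $*$. Indeed, suppose $\ell_u=*$. If $u$ is active, flipping $x_u$ preserves admissibility and decreases (c). Otherwise, setting $\ell_u:=x_u$ decreases (e).

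Next, all route registers are content. The gates $r_t$ of a route agree, so otherwise we could move the front by one position and decrease (e) without changing (a)–(d).

Finally, suppose that there are active vertices, and let $u$ be the smallest. Since the route registers are content, all those in $(u,u)$ are owned by the neighbors of $u$. So $\ell_u:=*$ is legal and decreases (e). This contradiction proves statement 1. □

## 4. Sums of square roots

We need short integer vectors that annihilate polynomials of low degree, but that also have one moment which is not too small.

**Definition 1.** Let $\lambda$ be a nondecreasing function with $\lambda(k)\ge k$. A *$\lambda$-family* assigns to each $k\ge2$ an integer vector $(P_1,\dots,P_D)$ whose moments $\mu_s=\sum_iP_i(i/D)^s$ satisfy:

1. $D\le\lambda(k)$ and $\sum_i|P_i|\le\lambda(k)$;
2. $\mu_s=0$ for $0\le s<k$;
3. $|\mu_s|\ge\lambda(k)^{-k}$ for some $s\le k\ln\lambda(k)$.

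The next proof combines the counting argument of Bloch and Pólya (1932) with a test polynomial of the kind used by Borwein et al. (1999).

**Lemma 1.** *There is a $\lambda$-family with $\lambda(k)=k^{O(1)}$ and all entries in $\{0,\pm1\}$.*

**Proof.** The power sums of orders $0,\dots,k-1$ of a subset of $\{1,\dots,D\}$ take at most $(D^k+1)^k$ joint values. This is less than $2^D$ for some $D=O(k^2\ln k)$. So two distinct subsets have the same power sums. Let $P$ be the difference of their indicator vectors, and decrease $D$ so that $P_D\ne0$.

Put $\nu=\lceil2\sqrt D\rceil$. Define a polynomial $q$ of degree $2\nu-2$ by
$$q(\cos^2\theta)=\left(\frac{\sin\nu\theta}{\nu\sin\theta}\right)^4 .$$
Then $0\le q\le1$ on $[0,1]$, $q(1)=1$, and $q(i/D)\le 1/(16(D-i)^2)$ for $i<D$. Hence $|\sum_iP_iq(i/D)|\ge1/2$. By (1), some $s<2\nu$ has $|\mu_s|\ge6^{-2\nu}/(4\nu)$. Since $\nu=O(k\sqrt{\ln k})$, the lemma follows. □

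This proof gives no efficient way to find $P$. For a constructive version we use the products for which Belov and Konyagin (1996) obtained the bound $\exp O(\ln^4k)$. We include the argument because we need their form. The passage from cosine sums to products follows Odlyzko (1982).

**Lemma 2.** *There is a $\lambda$-family with $\lambda(k)=\exp O(\ln^4k)$ whose $k$-th vector can be computed in time $\exp O(\ln^4k)$.*

**Proof.** Put $\kappa=2k+2$ and $H=\sum_{\nu=0}^k1/(2\nu+1)=O(\ln k)$. We have
$$\sum_{\nu=0}^k\frac{\sin(2\nu+1)\theta}{2\nu+1}=\int_0^\theta\frac{\sin\kappa u}{2\sin u}\,du\ge0.4\qquad(\pi/\kappa\le\theta\le\pi/2).$$
Indeed, the lobes of the integrand alternate in sign and decrease in area. The first has area more than $0.9$, and the second at most $0.5$.

Draw $\nu_1,\dots,\nu_m\in\{0,\dots,k\}$ independently with probabilities $1/((2\nu+1)H)$, and put $\nu_0=k$. Take a net of mesh $0.1/(H\kappa)$ in $[\pi/\kappa,\pi/2]$. By Hoeffding's inequality, for a suitable $m=O(\ln^3k)$ with $m\ge5H$, some outcome satisfies $\sum_{j\ge1}\sin(2\nu_j+1)\theta\ge0.3m/H$ on the whole net. The derivative of this sum is at most $m\kappa$ in absolute value. Therefore
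$$\sum_{j=0}^m\sin(2\nu_j+1)\theta\ge0\qquad(0\le\theta\le\pi/2),$$
where for $\theta\le\pi/\kappa$ every term is nonnegative. By the formula for the Dirichlet kernel,
$$\sum_{j=0}^m\sum_{a=1}^{\nu_j}\cos ax\ge-\frac{m+1}2\quad\text{for all real }x.$$

Let $\Pi(z)=\prod_j\prod_{a=1}^{\nu_j}(1-z^a)$, $s=\sum_j\nu_j$ and $r=1-1/s$. On the unit circle $|1-z|^2\le|1-rz|^2/r$. Expanding the logarithm, we get
$$\ln|\Pi(e^{ix})|\le\frac s2\ln\frac1r+\frac{m+1}{2}\sum_{l\ge1}\frac{r^l}{l}\le1+\frac{m+1}2\ln s=O(\ln^4k).$$

Let $P$ be the coefficient vector of $z\Pi(z)$. Then $D\le1+(m+1)k^2$ and $\sum|P_i|=\exp O(\ln^4k)$. The zero at $z=1$ has order exactly $s$, where $k\le s\le(m+1)k$. So the lower moments vanish, and $D^s\mu_s$ is a nonzero integer. This gives the three conditions. To compute $P$, try all $(k+1)^m$ tuples and keep one that minimizes $\sum|P_i|$. □

For the rest of this section, fix a $\lambda$-family, an integer $h\ge1$ and a nonempty open interval $U$. Constants may depend on these data. Choose $t_0\in U$ such that $t_0/h=\alpha/\beta$ with odd integers $\alpha,\beta$. Choose $0<\omega\le1/36$ with $[t_0,t_0+\omega]\subset U$. Write
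$$f(u)=\sqrt{(t_0+u)^2+h^2}=\sum_{s\ge0}\gamma_su^s .$$

**Lemma 3.** *There is a constant $B\ge1$ such that $B^{-s}\le|\gamma_s|\le B$ for all $s$.*

**Proof.** Put $\rho=\sqrt{t_0^2+h^2}>1$. The function $f$ is analytic for $|u|<\rho$, which gives the upper bound. With $\xi=4\alpha^2/(\alpha^2+\beta^2)$, the binomial series gives
$$\gamma_s=\frac{\rho}{(2t_0)^s}\sum_{0\le i\le s/2}\binom{1/2}{s-i}\binom{s-i}{i}\xi^{\,s-i}.$$
Let $v_2$ be the 2-adic valuation. We have $v_2(\xi)=1$, and $2^jj!\binom{1/2}{j}$ is an odd integer. So the $i$-th term of the sum has valuation $-v_2(i!)-v_2((s-2i)!)$. On the other hand,
$$v_2(s!)\ge v_2((2i)!)+v_2((s-2i)!)=i+v_2(i!)+v_2((s-2i)!).$$
Thus the term $i=0$ has strictly smaller valuation than all the others, and the sum is not zero. Its denominator divides $(4\alpha^2+4\beta^2)^s$, because $4^j\binom{1/2}{j}$ is an integer. The lower bound follows. □

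Let $R$ be a positive integer such that $Rt_0$ is an integer. Take the $k$-th vector $P$ of the family, or its negative, and an integer $T$ with $0<TD\le\omega R$. The corresponding *stencil* places the coefficient $P_i$ at the integer $Rt_0+Ti\in RU$. Its *value* is
$$\sum_iP_i\sqrt{(Rt_0+Ti)^2+h^2R^2}.$$
The next lemma shows that values occur at every scale, and that there are many choices at each scale.

**Lemma 4.** *There are constants $c_0>0$ and $C$ with the following property. Let $N$ be sufficiently large, $R\ge\lambda(N)^C$, and $R^{-N/3}\le\delta\le c_0$. Let $k\ge2$ be the least integer with $R^{-k/3}\le\delta$. Then for this $k$ at least $R^{1/3}$ choices of $T$ give a stencil whose value has modulus in $[0.6\,\delta R,\,0.9\,\delta R]$.*

**Proof.** Note that $k\le N$. Put $\lambda=\lambda(k)$ and $K=k\ln\lambda$. The value of the stencil is $R\varphi(TD/R)$, where
$$\varphi(y)=\sum_iP_if(yi/D)=\sum_{s\ge k}\gamma_s\mu_sy^s .$$
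All coefficients of this series have modulus at most $B\lambda\le Be^K$. By Definition 1 and Lemma 3, one coefficient of index at most $K$ has modulus at least $(eB)^{-K}$.

Let $q$ be the Taylor polynomial of $\varphi$ of degree $r=\lceil C_1K\rceil$, where $C_1$ is a large constant. Put $M(y)=\max_{[0,y]}|q|$. By (1),
$$M(y)\ge6^{-r}\bigl(y/(eB)\bigr)^K\qquad(0<y\le\omega). \tag{2}$$
Since $y\le1/36$, on $[0,y]$ we have $|\varphi-q|\le Be^Ky^r\le Be^K6^{-r}y^{r/2}$. Comparing with (2), we can fix $C_1$ so that
$$|\varphi-q|\le0.1\,M(y)\ \text{ on }[0,y],\quad\text{for every }0<y\le\omega. \tag{3}$$

By (2), $M(\omega)\ge\lambda^{-C_2k}$ for a constant $C_2$. Put $c_0=\lambda(2)^{-2C_2}$. If $k=2$, then $\delta\le c_0\le M(\omega)$. If $k\ge3$ and $C\ge6C_2$, then
$$\delta<R^{-(k-1)/3}\le R^{-k/6}\le M(\omega).$$
Also, for large $C$,
$$M(R^{-1/2})\le2B\lambda R^{-k/2}\le0.8R^{-k/3}\le0.8\delta .$$
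By continuity, $M(y)=0.8\delta$ for some $y\in[R^{-1/2},\omega]$.

By Markov's inequality, $|q|\ge0.9M(y)$ on a subinterval of $[0,y]$ of length $y/(20r^2)$. On this subinterval (3) gives $0.64\delta\le|\varphi|\le0.88\delta$. It contains $TD/R$ for at least $R^{1/2}/(20r^2D)-1$ integers $T$. Since $r^2D\le\lambda(N)^{O(1)}$, this number exceeds $R^{1/3}$ when $C$ is large. □

**Theorem 2.** *Given a $\lambda$-family, $h$ and $U$, there are positive integers $C$ and $R_0$ with the following property. Let $A$ be a constant, let $N$ be sufficiently large, and let $R\ge\lambda(N)^C$ be a multiple of $R_0$. Then there is a multiset $Z$ of $O(R^{0.1})$ integers in $RU$ such that, for every real $y$ with $|y|\le AR^{1.1}$, some multiset $Z'$ of integers in $RU$ satisfies*
$$|Z'|=|Z|,\qquad\sum_{t\in Z'}t=\sum_{t\in Z}t,$$
$$\Bigl|\sum_{t\in Z'}\sqrt{t^2+h^2R^2}-\sum_{t\in Z}\sqrt{t^2+h^2R^2}-y\Bigr|\le2^{-N}.$$
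*If the family has entries in $\{0,\pm1\}$, then $Z$ and $Z'$ are sets. Given the vectors of the family for $k\le N$, and $y$ to $2N$ binary places, both can be computed in time polynomial in $R$.*

**Proof.** Let $R_0$ be the denominator of $t_0$, and take $C\ge30$ as in Lemma 4. Put $\delta_j=c_02^{-j}$ for $0\le j\le J$, where $J$ is least with $\delta_JR\le2^{-N-1}$. Lemma 4 applies to each $\delta_j$, and for $\delta_0$ it uses $k=2$.

At level $0$ choose $\lceil2AR^{0.1}/c_0\rceil$ stencils with positive value, and as many with negative value. At each later level choose two of each sign. The moduli of all their coefficients sum to
$$O\bigl(\lambda(2)R^{0.1}+\lambda(N)(N+\ln R)\bigr)=O(R^{0.1}).$$
We choose the stencils one after another, with disjoint supports. This is possible because a point already used excludes at most $D\le R^{0.1}$ values of $T$, whereas $R^{1/3}$ values are available.

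Let $Z$ consist of the points with negative coefficients, taken with multiplicities $|P_i|$. To *use* a stencil means to replace its negative part by its positive part. Since $\mu_0=\mu_1=0$, this preserves the cardinality and the sum. It adds the value of the stencil to the sum of the roots.

Go through the levels in order. While the remaining part of $y$ exceeds $\delta_jR$ in modulus, use a level $j$ stencil of the same sign. Each use reduces the modulus by more than $\delta_jR/2$. So level $0$ has enough stencils. Each later level starts with modulus at most $2\delta_jR$, and two stencils suffice. The final error is at most $2^{-N-1}$.

All the inequalities leave room for numerical error. Hence the stencils can be found, by trying all $T$, and then selected using $O(N+\ln R)$ binary places. □

## 5. The construction in the plane

Fix a $\lambda$-family and the constant $d$ of Theorem 1. Let $L\ge\max\{2^{19}(d+2),\,4d^2\}$ be an integer constant, to be fixed in Lemma 5. Let $N$ be large, and let $R\ge\lambda(N)^C$ be a multiple of $R_0$. We choose $C\ge30$ and $R_0$ to serve the finitely many applications of Theorem 2 below, and so that $R_0$ clears the denominators of the points in Lemma 5. Consider a board with $p\le N$ cells. In particular, $p\le R^{0.1}$.

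The cell $(i,j)$ has *center* $c=LR(i,j)$. Its direction $e_c$ is $(1,0)$ if $i+j$ is even, and $(0,1)$ otherwise. Its *spine* is the segment from $c$ to $c+(d+1)Re_c$. The set $X$ has three kinds of points.

- The *sites* of the cell are the points $c+sRe_c$ for $s=1,\dots,d$.
- The *ballast* of the cell consists of two squares of $W=(2m+1)^2$ lattice points, where $m=\lfloor\sqrt R\rfloor$. They are centered at the two ends of the spine.
- The *light points*, chosen below, encode the tables $\Phi_{cc'}$.

A solution is *proper* if it consists of one site in each cell. Proper solutions correspond to configurations.

Of two adjacent cells, exactly one has its spine on the line through their centers. After a symmetry of the lattice and division by $R$, their sites are $(a,0)$ and $(L,b)$. Here $b\in\{1,\dots,d\}$, and $a$ ranges either over $\{1,\dots,d\}$ or over $\{-1,\dots,-d\}$. In these coordinates a point $x$ has the *cost table*
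$$g_x(a,b)=\min\{|x-(a,0)|,\ |x-(L,b)|\}.$$

Customers cannot have negative weights. The next lemma shows that, up to an additive constant, nonnegative weights are enough. For a rational $\varepsilon\in(0,1)$, call the following points *generators*:

- $(a_0,\varepsilon)$ and $(L+\varepsilon,b_0)$, for all values $a_0$ of $a$ and $b_0$ of $b$;
- $((L+\tau)/2,\ \beta L/2)$, for $\beta=\pm1/(4d)$ and all values $\tau$ of $a-\beta b$.

**Lemma 5.** *For sufficiently small $\varepsilon$ and sufficiently large $L$, every function of $(a,b)$ is a constant plus a nonnegative combination of the cost tables of the generators.*

**Proof.** We work modulo constants. If finitely many vectors positively span a finite-dimensional space, they still do so after a small perturbation. It therefore suffices to consider the limits of the tables as $\varepsilon\to0$ and $L\to\infty$.

The generators of the first kind give $|a-a_0|$ and $|b-b_0|$. Their nonnegative combinations include all convex functions of $a$ and all convex functions of $b$. In particular, they include all linear functions.

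For a generator of the second kind put $\kappa=(1+\beta^2)^{-1/2}$. Its two distances are
$$\frac{L}{2\kappa}+\kappa\Bigl(\frac\tau2-a\Bigr)+O(1/L),\qquad\frac L{2\kappa}-\kappa\Bigl(\frac\tau2+\beta b\Bigr)+O(1/L).$$
So the limit table is $-\kappa\max\{a-\beta b-\tau,0\}$ plus a linear function. Thus we also obtain all concave functions of $a-\beta b$, for either sign of $\beta$.

The map $(a,b)\mapsto a-\beta b$ is injective, so any function $G(a,b)$ can be written as $\tilde G(a-\beta b)$. For large $M$, the function $\tilde G(t)-Mt^2$ is concave on the finite set of values of $t$. The identity
$$G=\bigl[\tilde G(a-\beta b)-M(a-\beta b)^2\bigr]-M(a+\beta b)^2+2Ma^2+2M\beta^2b^2$$
completes the proof. □

We fix such $\varepsilon$ and $L$ for both ranges of $a$.

**Lemma 6.** *Let two adjacent cells and a table $G(a,b)$ with $|G|\le R^{1.1}$ be given. There is a multiset of $O(R^{0.1})$ lattice points whose total cost in every proper solution differs by at most $2^{1-N}$ from a constant plus $G(a,b)$. These points are at distance at least $\varepsilon R/2$ from every spine. They are distinct if the family has entries in $\{0,\pm1\}$. Given the vectors of the family for $k\le N$, they can be computed in time polynomial in $R$.*

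**Proof.** In scaled coordinates, every point that we use lies close to a generator or within $d+2$ of $(L/2,0)$. In a proper solution it is therefore served by one of the two given cells, and its cost is $Rg_x(a,b)$.

A point $(t,0)$ is nearer to $(L,b)$ than to $(a,0)$ exactly when $t$ exceeds
$$\frac{L+a}2+\frac{b^2}{2(L-a)} .$$
The second summand lies in $(0,1/2)$ and increases with $b$. So these $d^2$ thresholds are distinct. Number the pairs $(a,b)$ so that their thresholds satisfy $t_1<\dots<t_{d^2}$. Put $t_{d^2+1}=t_{d^2}+1$ and $U_j=(t_j,t_{j+1})$.

For the $j$-th pair $(a,b)$, apply Theorem 2 with $h=b$, the interval $L-U_j$ and a constant $A_j$. After the substitution $t\mapsto LR-t$, this gives a multiset $Z_j$ of points on the axis, with abscissas in $RU_j$. Replacing $Z_j$ by $Z'_j$ has the following effects.

- The cost of a pair with number greater than $j$ does not change at all. For such a pair the points are served by the site on the axis, so their distances are linear in $t$.
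- The cost of pair $j$ changes by any prescribed amount of modulus at most $A_jR^{1.1}$, with error at most $2^{-N}$.
- The cost of any other pair changes by $O(R|Z_j|)=O(R^{1.1})$.

Choose $A_{d^2},\dots,A_1$ in this order. Make $A_jR^{1.1}$ exceed $R^{1.1}$ plus the largest total change that the replacements with higher numbers can cause.

First place all the multisets $Z_j$. The difference between $G$ and their total cost table is $O(R^{1.1})$. By Lemma 5, it equals a constant plus the cost of the generators, taken with real multiplicities between $0$ and $O(R^{0.1})$. These multiplicities are found from a linear system of constant size. Round them to integers, and replace the copies of each generator by distinct unused lattice points within distance $O(R^{0.1})$ of it. The total cost now differs from a constant plus $G$ by $O(R)$, which is less than $R^{1.1}$.

Finally, for $j=d^2,\dots,1$, replace $Z_j$ by a multiset $Z_j'$ that cancels the current error of pair $j$. Later replacements leave this pair unchanged. □

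We apply Lemma 6 to every pair of adjacent cells. A generator is shared by at most four pairs, so enough unused lattice points remain near it. The next lemma holds for any choice of the tables $G$.

**Lemma 7.** *Every improper solution has a swap that decreases $F$ by at least $1$. Every swap from a proper solution to an improper one increases $F$ by at least $1$.*

**Proof.** There are $O(pR^{0.1})$ points outside the ballast, and $X$ has diameter $O(\sqrt p\,R)$. So these points cost $O(R^{1.25})$ in every solution. It suffices to prove both claims for the cost of the ballast, with margin $\Omega(R^{3/2})$.

Let $\psi_c(x)$ be the sum of the distances from $x$ to the ballast of cell $c$, and put $\psi_0=W(d+1)R$. We claim that
$$\psi_c(x)=\psi_0+O(R)\ \text{ for the sites of }c,\qquad\psi_c(x)\ge\psi_0+\Omega(R^{3/2})\ \text{ for all other }x\in X. \tag{4}$$
Suppose the spine is horizontal. Bound $|x-y|$ from below by $x_1-y_1$ for $y$ in the left square, and by $y_1-x_1$ for $y$ in the right square. These bounds sum to $\psi_0$. For a site, each is accurate to within $m^2/(2(R-m))\le1$.

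If $x$ lies in one of the squares, then at least a third of the points $y$ of that square have $|x_2-y_2|\ge m/2$. For each of them the distance exceeds the bound by at least $m/20$. Any remaining point of $X$ is at distance $\Omega(R)$ from the spine. By convexity, $\psi_c(x)$ is at least $W$ times the sum of its distances to the ends of the spine, which gives $\psi_c(x)\ge\psi_0+\Omega(WR)$. This proves (4).

Put $\rho=(d+2)R$. The sites and the ballast of a cell lie within $\rho$ of its center. Let $S$ be improper. Let $\Delta$ be the largest distance from a center to $S$, attained at $c^*$. We consider two cases.

1. *Case $\Delta<LR/4$.* Since $|S|=p$, each cell has exactly one facility within $LR/4$ of its center, and this facility serves all its ballast. In some cell the facility is not a site. By (4), replacing it by a site gains $\Omega(R^{3/2})$.

2. *Case $\Delta\ge LR/4$.* Put $y=\Delta/(LR)\ge1/4$. Mark one nearest facility for each center other than $c^*$. Some facility $i$ is unmarked. Replace it by a site of $c^*$.

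   No ballast point loses more than $2\rho$. Only points served by $i$ can lose, and their centers lie within $\Delta+2\rho$ of $i$. There are at most $(2y+2)^2\le100y^2$ such centers.

   On the other hand, at least $(y/8)^2$ centers lie within $\Delta/4$ of $c^*$, because $y$ is at most twice the side of the board. Each of their ballast points gains at least $\Delta/2-3\rho\ge LR/16$. The net gain is at least
$$2Wy^2\left(\frac{LR}{1024}-200\rho\right)=\Omega(R^2).$$

For the second claim, start from a proper solution and replace the site of a cell $c$ by a point $x$ that is not a site of $c$. If $|x-c|<LR/4$, apply (4). Otherwise each ballast point of $c$ loses at least $LR/4-3\rho$. The point $x$ can help the ballast of only one cell, and by at most $2\rho$ per point. So the net loss is $\Omega(R^2)$. □

## 6. The worst case complexity

**Theorem 3.** *Every weighted graph of maximum degree five and encoding length $\ell$ can be transformed into an instance of the grid $p$-median problem, with a map $S\mapsto x(S)$ from solutions to colorings, such that the following hold for both exact and rounded distances.*

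1. *If $S$ is a Swap-minimum, then $x(S)$ is a Flip-minimum.*
2. *For every coloring $x$ there is a solution $S_0$ with $x(S_0)=x$ such that, along every descent from $S_0$, the coloring changes only by strictly improving flips.*

*The transformation and the map can be computed in polynomial time with advice. For the problem with repetitions, they can be computed without advice in time $\exp O(\ln^4\ell)$.*

**Proof.** Add isolated vertices, if necessary, so that the board of Theorem 1 has $p\ge L^2$ cells. Choose a sufficiently large even $N$, polynomial in $\ell$ and depending only on $\ell$, such that $N\ge p$ and $|\Phi_{cc'}|\le2^{N/2}$ for all tables. Put $\theta=2^{-N/2}$ and $R=R_0\lceil\lambda(N)^C\rceil$.

Place the sites and the ballast. By (4), in a proper solution the sites and ballast of a cell $c$ cost $\psi_0+\eta_c(s_c)$, where $\eta_c=O(R)$. Assign each cell to one adjacent pair containing it. For each adjacent pair, apply Lemma 6 to the table $\theta\Phi_{cc'}$ minus the functions $\eta$ of the cells assigned to that pair. There are fewer than $2p$ pairs. So for a proper solution $S$ with configuration $s$,
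$$|F(S)-F_0-\theta\Phi(s)|\le2p\cdot2^{1-N}\le\theta/8, \tag{5}$$
where $F_0$ does not depend on $S$.

The number of points satisfies $2pR\le n=O(pR)$. All coordinates lie between $1$ and $(\sqrt p+1)LR\le2pR\le n$. Thus we have an instance of the grid problem. Rounding changes $F$ by at most $n2^{-n}\le\theta/8$.

For a proper solution put $x(S)=x(s)$, and define $x(S)$ arbitrarily otherwise. The function $\Phi$ takes integer values. So by (5), $\Phi(s')<\Phi(s)$ implies $F(S')\le F(S)-\theta/2$, with or without rounding.

By Lemma 7, a Swap-minimum is proper. Swaps between proper solutions are exactly the moves on the board. Hence its configuration is a local minimum of $\Phi$, and statement 1 follows from Theorem 1.

For statement 2, let $S_0$ correspond to an admissible configuration with coloring $x$. By Lemma 7, a descent from $S_0$ visits only proper solutions. By (5), it never increases $\Phi$. The third statement of Theorem 1 now applies at every step.

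With the family of Lemma 1, the points are distinct and $R=\ell^{O(1)}$. The advice consists of the vectors of this family for $k\le N$. With the family of Lemma 2, these vectors can be computed, and $R=\exp O(\ln^4\ell)$. □

The following corollaries hold for exact and for rounded distances.

**Corollary 1.** *There is a constant $c>0$ such that, for infinitely many $n$, some set of $n$ distinct points of the $n\times n$ grid has a value of $p$ and an initial solution from which the Swap descent takes at least $2^{n^c}$ steps under every pivoting rule.*

**Proof.** Apply Theorem 3 to the graphs and colorings of (F2). A complete descent from $S_0$ induces a sequence of improving flips that ends in a Flip-minimum. So it has $2^{\Omega(|V|)}$ steps, while $n=|V|^{O(1)}$. □

Theorem 3 and (F1) give the next two statements.

**Corollary 2.** *Finding a Swap-minimum of the grid $p$-median problem is PLS-hard under polynomial time reductions with advice. If it can be done in polynomial time, then every problem in PLS is solvable by circuits of polynomial size.*

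**Corollary 3.** *If a Swap-minimum of the grid $p$-median problem with repetitions can be found in quasi-polynomial time, then every problem in PLS is solvable in quasi-polynomial time.*

Corollaries 2 and 3 also hold for every neighborhood whose local minima are Swap-minima. This includes the $k$-Swap and Kernighan–Lin neighborhoods considered by Alekseeva et al. (2008).

## 7. Conclusions

Local search for the Euclidean $p$-median problem remains hard in the plane, without weights and with coordinates no larger than the number of points. The Swap descent is not pseudo-polynomial. No other method is pseudo-polynomial either, unless every problem in PLS has both polynomial size circuits and a quasi-polynomial algorithm. These results need accurate distances: if only $b$ binary places are kept, the descent on the grid stops after $O(n^22^b)$ steps.

Two questions remain. The first is whether a polynomial reduction exists without advice. A polynomial time construction of the vectors in Lemma 1, which are solutions of the Prouhet–Tarry–Escott equations, would be enough. The second is whether Theorem 2 yields similar results for other sums of Euclidean distances, in particular for $k$-Opt in the traveling salesman problem. We have also made no attempt to optimize the exponent $c$ in Corollary 1, and the value given by the proof is small.
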